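# Sharp Convergence Rates for Misspecified Kernel Methods for Roughly Forced Nonlinear PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baptista, Calvello, Darcy, Owhadi, Stuart and Yang introduced a kernel method for nonlinear partial differential equations (PDEs) whose solutions are too rough to lie in the reproducing kernel Hilbert space (RKHS). They proved convergence in an iterated limit, with the regularization removed last, and left rates open. For Sobolev kernels and quasi-uniform test spaces, we replace this limit by a non-asymptotic best-approximation bound. It holds for every global minimizer, uniformly as the regularization parameter decreases to zero and at zero. It yields joint convergence and sharp rates, and a similar bound holds for the Gauss–Newton iterates. The only coupling required concerns the boundary points, and we show that it cannot be weakened. For semilinear equations with Lipschitz nonlinearity and white noise forcing in dimension $d\le3$, the method attains the optimal almost sure $L^2$ rate $N^{1/2-2/d}$ from $N$ measurements.

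## 1. Introduction

### 1.1. Setting and Literature Review

We study the accuracy of a kernel method for the boundary value problem
$$
\mathcal P(u)=\xi\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega, \tag{1.1}
$$
where $\xi$ is a distribution. The model case is $\mathcal P(u)=-\nu\Delta u+f(u)$, with $\xi$ a sample of white noise. Baptista et al. [1] approximate the solution $u^*$ by an RKHS element $u^{\gamma,N,M}$, computed from $N$ test functions, $M$ boundary points and a regularization parameter $\gamma$. Their main theorem [1, Theorem 3.8] is
$$
\lim_{\gamma\to0}\limsup_{N\to\infty}\limsup_{M\to\infty}\|u^{\gamma,N,M}-u^*\|_{H^t}=0. \tag{1.2}
$$
This gives no rate, and it does not cover small $\gamma$ at a fixed $N$.

The analyses of kernel collocation for nonlinear PDEs in [2, 3, 4] require the solution to belong to the RKHS. For interpolation, rates outside the RKHS are due to Narcowich, Ward and Wendland [5]; see [6, 7] for recent extensions and converse theorems. That theory was applied to a linear PDE in [8]. Misspecified kernels with linear differential constraints are treated statistically in [9], and nonlinear equations with truncated Gaussian series priors in [10]. These works use point values of the data, which a rough forcing does not have.

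Oversmoothing penalties in continuum Tikhonov regularization are studied in [11]. Minimal residual methods with discrete dual norms are quasi-optimal when a prescribed trial space satisfies an inf-sup condition [12]. In the method of [1], by contrast, the minimization runs over the whole RKHS.

We borrow two ideas. From [5] we take the comparison of a minimum-norm solution with a specially constructed smooth interpolant. From [13] we take the use of a contraction argument near a nondegenerate solution.

### 1.2. Contributions and Outline

Let $\mathcal P:H^t\to V^{-s}$, where $V^{-s}$ is the spectral Sobolev space denoted $H^{-s}$ in [1], with norm $\|\cdot\|_*$. Let $\mathcal H_K$ be the RKHS of a kernel $K$, with norm $\|\cdot\|_K$.

**Continuum problem.** For $\gamma>0$, let $u^\gamma$ be a minimizer of
$$
\|\mathcal P(u)-\xi\|_*^2+\gamma\|u\|_K^2\quad\text{subject to } u=g\text{ on }\partial\Omega. \tag{1.3}
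$$

**Discretized problem.** Let $\Phi^N\subset V^s$ have dimension $N$, and let $x_1,\dots,x_M\in\partial\Omega$. Call $u\in\mathcal H_K$ *feasible* if $u(x_j)=g(x_j)$ for all $j$. Then $u^{\gamma,N,M}$ denotes any global minimizer, among feasible functions, of
$$
|\mathcal P(u)-\xi|_{\Phi^N}^2+\gamma\|u\|_K^2,\qquad |\zeta|_{\Phi^N}:=\sup_{0\ne\varphi\in\Phi^N}\frac{[\zeta,\varphi]}{\|\varphi\|_{V^s}}. \tag{1.4}
$$
For $\gamma=0$, problem (1.4) means minimizing $\|u\|_K$ among feasible $u$ with $|\mathcal P(u)-\xi|_{\Phi^N}=0$.

**Contributions.** Suppose that $\mathcal H_K=H^q$ and that $\Phi^N$ has mesh size $h$. Put $\rho=\max\{h,\gamma^{1/(2(q-t))}\}$. Our theoretical results are as follows.

- **(T1)** If the boundary points resolve the scale $\rho$, then for small $\rho$
$$
\|u^{\gamma,N,M}-u^*\|_{H^t}+\rho^{q-t}\|u^{\gamma,N,M}\|_K\le C\min_{v\text{ feasible}}\big(\|v-u^*\|_{H^t}+\rho^{q-t}\|v\|_K\big).
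$$
No relation between $\gamma\ge0$ and $N$ is required (Theorems 3.7 and 3.9).
- **(T2)** The method converges jointly in its parameters. The error is $O(\rho^{r-t})$ for $u^*\in B^r_{2,\infty}$, and on smooth domains this regularity is also necessary (Corollary 3.8).
- **(T3)** The boundary condition in (T1) is sharp. Our hypotheses are more specific than those of [1], and two of the additions, an inverse inequality and a growth bound, cannot be omitted (Section 5).

Two further results concern computation.

- **(C1)** From a neighborhood independent of the discretization, Gauss–Newton reaches the accuracy in (T1). If $\mathcal P'$ is Lipschitz, the number of steps is doubly logarithmic in that accuracy (Theorem 3.5).
- **(C2)** For white noise in dimension $d\le3$, the $L^2$ rate is optimal, even when the forcing has infinite norm in the space defining the loss (Corollary 4.3).

**Outline.** Section 2 records the approximation properties of the RKHS and treats (1.3). Section 3 proves (T1), (T2) and (C1). Section 4 verifies the assumptions for semilinear equations and proves (C2). Section 5 proves (T3). Auxiliary proofs are in Appendix A.

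### 1.3. Notation

The domain $\Omega\subset\mathbb R^d$ is bounded and Lipschitz; an interval counts as smooth. We write $\|\cdot\|_\alpha$ for the norm of $H^\alpha=H^\alpha(\Omega)$ and $[\cdot,\cdot]$ for the $L^2$ duality. For $\alpha>1/2$, the sets $H^\alpha_0$ and $H^\alpha_g$ consist of the functions with trace $0$ and $g$. For $\alpha<1/2$, both equal $H^\alpha$. The Besov spaces $B^r_{2,\infty}$ are the real interpolation spaces $(H^t,H^\tau)_{(r-t)/(\tau-t),\infty}$, $t<r<\tau$.

Let $A$ be the negative Dirichlet Laplacian, with orthonormal eigenfunctions $e_j$ and eigenvalues $\lambda_j\asymp j^{2/d}$. The space $V^\alpha$ has norm $\|\zeta\|_{V^\alpha}^2=\sum_j\lambda_j^\alpha[\zeta,e_j]^2$. Let $\mathcal Du$ be the harmonic function with the same trace as $u$. We use the following facts [14, 15].

- For $0\le\alpha<3/2$, $\alpha\neq1/2$, we have $V^\alpha=H_0^\alpha$ and $V^{-\alpha}=H^{-\alpha}$. Extension by zero is bounded from $H^\alpha_0$ to $H^\alpha(\mathbb R^d)$.
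- For $1/2<\alpha<3/2$, we have $\|\mathcal Du\|_\alpha\le C\|u\|_{H^{\alpha-1/2}(\partial\Omega)}\le C\|u\|_\alpha$. On smooth domains this holds for all $\alpha>1/2$.

Throughout, $s\ge0$, and either $t>1/2$ or $t=0$. We require $t<3/2$ unless $\Omega$ is smooth. We write $\operatorname{dist}(u)$ for the $H^t$ distance from $u$ to $H^t_g$. The constants $c,C$ do not depend on $\gamma$, $N$, $M$ or the points $x_j$.

## 2. The Continuum Problem

Let $u^*\in H^t_g$ solve (1.1).

**Assumption P.**

- **(P1)** The map $\mathcal P:H^t\to V^{-s}$ is continuous, and is $C^1$ near $u^*$. The derivative $\mathcal L=\mathcal P'(u^*)$ restricts to an isomorphism $H_0^t\to V^{-s}$, with inverse $\mathcal L^{-1}$.
- **(P2)** If $\mathcal P(u_n)\to\xi$ and $\operatorname{dist}(u_n)\to0$, then $u_n\to u^*$ in $H^t$.

**Assumption H.** We have $\mathcal H_K=H^q$ with equivalent norms, where $q>\max\{t,d/2\}$. Some $u_g\in\mathcal H_K$ equals $g$ on $\partial\Omega$.

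The Matérn kernels used in [1] have such an RKHS. For $\varepsilon>0$, define
$$
E_M(\varepsilon)=\min_{v\text{ feasible}}\big(\|v-u^*\|_t+\varepsilon\|v\|_K\big).
$$
Let $E(\varepsilon)$ be the same minimum over $v\in\mathcal H_K$ with $v=g$ on all of $\partial\Omega$. Then $E_M\le E$, and $E(\varepsilon)\to0$ as $\varepsilon\to0$ by density.

### 2.1. Approximation from the RKHS

Call $\tau\in(t,q]$ *admissible* if $\tau<1/2$ when $t=0$, and $\tau<3/2$ when $\Omega$ is not smooth. The next two lemmas are proved in Appendix A.

**Lemma 2.1 (Smoothing).** *Let $\tau$ be admissible. For $0<\ell\le1$ there is a linear map $S_\ell:H_0^\tau\to\mathcal H_K$ such that $S_\ell z=0$ on $\partial\Omega$ and*
$$
\|z-S_\ell z\|_t+\ell^{q-t}\|S_\ell z\|_K\le C\ell^{\tau-t}\|z\|_\tau .
$$

**Lemma 2.2 (Rates and Regularity).** *Let $1/2<t<r<q$ and $\vartheta=(r-t)/(q-t)$.*

*(a) If $r$ is admissible and $u^*\in B^r_{2,\infty}$, then $E(\varepsilon)\le C\varepsilon^\vartheta$ for $\varepsilon\le1$.*

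*(b) Let $\Omega$ be smooth, and let $\varepsilon_k\to0$ with $\inf_k\varepsilon_{k+1}/\varepsilon_k>0$. If there are $u_k\in\mathcal H_K$ with $\varepsilon_k\|u_k\|_K\le CE(\varepsilon_k)$ and $\|u_k-u^*\|_t\le C\varepsilon_k^\vartheta$, then $u^*\in B^r_{2,\infty}$.*

### 2.2. The Rate as the Regularizer Vanishes

The continuum rate follows from a standard comparison argument of regularization theory; compare [11].

**Proposition 2.3.** *Under Assumptions P and H, for small $\gamma>0$,*
$$
E(\sqrt\gamma)\le\|u^\gamma-u^*\|_t+\sqrt\gamma\|u^\gamma\|_K\le CE(\sqrt\gamma).
$$

*Proof.* The first inequality is the definition of $E$. Since $\mathcal P$ is Lipschitz near $u^*$, comparison with the function attaining $E(\sqrt\gamma)$ bounds the minimum in (1.3) by $CE(\sqrt\gamma)^2$. Hence $u^\gamma\to u^*$ by (P2). Then (P1) gives $\|u^\gamma-u^*\|_t\le C\|\mathcal P(u^\gamma)-\xi\|_*$ for small $\gamma$. ∎

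**Remark 2.4.** On a smooth domain, Lemma 2.2(b) shows that an error $O(\sqrt\gamma)$ already forces $u^*\in H^r$ for every $r<q$. The rate $\gamma^2$ conjectured for the Poisson equation in [1, Remark 2.5] therefore fails for rougher solutions.

## 3. The Numerical Method

Assumption H is in force throughout this section. Fix $\sigma\in(0,1/2)$ such that $t+\sigma<q$ is admissible, and put $\theta=\sigma/(q-t)$. The exponent $\sigma$ may be arbitrarily small and does not affect the rates.

**Assumption D.** There are numbers $h=h_N\in(0,1]$, tending to zero, such that:

- **(D1)** $\inf_{\varphi\in\Phi^N}\|z-\varphi\|_{V^s}\le Ch^\sigma\|z\|_{V^{s+\sigma}}$ for $z\in V^{s+\sigma}$.
- **(D2)** $\|\varphi\|_{V^{s+\sigma}}\le Ch^{-\sigma}\|\varphi\|_{V^s}$ for $\varphi\in\Phi^N$.

Both kinds of test space used in [1] qualify. For $\Phi^N=\operatorname{span}\{e_1,\dots,e_N\}$, take $h=N^{-1/d}$. For piecewise linear elements on quasi-uniform meshes, with $s+\sigma<3/2$, these are the usual approximation and inverse inequalities.

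**Assumption R.**

- **(R1)** The maps $\mathcal L:H^{t+\sigma}\to V^{\sigma-s}$ and $\mathcal L^{-1}:V^{\sigma-s}\to H^{t+\sigma}$ are bounded.
- **(R2)** For $u\in\mathcal H_K$ with $\operatorname{dist}(u)\le1$,
$$
\|\mathcal P(u)\|_{V^{\sigma-s}}\le C\big(1+\|\mathcal P(u)\|_*\big)\big(1+\|u\|_K\big)^\theta .
$$

Unlike Assumption R of [1], this asks for no extra regularity of $\xi$. We measure the discretization by
$$
\varepsilon=\max\{\sqrt\gamma,h^{q-t}\}=\rho^{q-t},\qquad
\beta=\sup_{\substack{\|z\|_K\le1\\ z(x_j)=0\ \forall j}}\ \inf_{z_0\in H^t_0}\|z-z_0\|_t,\qquad \Lambda=1+\frac\beta\varepsilon .
$$

### 3.1. Estimates for the Discrete Negative Sobolev Norm

Let $b$ be the fill distance of the points $x_j$ in $\partial\Omega$.

**Lemma 3.1 (Boundary Points).** *We have $\beta\to0$ as $b\to0$. Suppose that $\Omega$ is smooth, or that it is a convex polytope and $q\ge2$. Then $\beta\le Cb^{q-t}$, and $\|z\|_{L^2(\partial\Omega)}\le Cb^{q-1/2}\|z\|_K$ for every $z\in\mathcal H_K$ vanishing at the $x_j$.*

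*Proof.* See Appendix A. ∎

Let $\Pi$ be the orthogonal projection of $V^{-s}$ onto $\Psi^N=A^s\Phi^N$, so that $|\zeta|_{\Phi^N}=\|\Pi\zeta\|_*$. Applying $A^s$ to Assumption D gives
$$
\|\zeta-\Pi\zeta\|_*\le Ch^\sigma\|\zeta\|_{V^{\sigma-s}},\qquad \|\psi\|_{V^{\sigma-s}}\le Ch^{-\sigma}\|\psi\|_*\quad(\psi\in\Psi^N). \tag{3.1}
$$
By interpolation and Young's inequality, for every $\delta>0$,
$$
h^\sigma\|z\|_{t+\sigma}\le C\|z\|_t^{1-\theta}\big(h^{q-t}\|z\|_K\big)^\theta\le\delta\|z\|_t+C_\delta h^{q-t}\|z\|_K. \tag{3.2}
$$

**Lemma 3.2 (Sampling).** *Assume (P1), (D1) and (R1). If $z\in\mathcal H_K$ vanishes at the $x_j$, then*
$$
\|z\|_t\le C\big(|\mathcal Lz|_{\Phi^N}+\Lambda\varepsilon\|z\|_K\big).
$$

*Proof.* Choose $z_0\in H^t_0$ with $\|z-z_0\|_t\le\beta\|z\|_K$. Since $\|z_0\|_t\le C\|\mathcal Lz_0\|_*$, we get $\|z\|_t\le C\|\mathcal Lz\|_*+C\beta\|z\|_K$. By (3.1) and (R1),
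$$
\|\mathcal Lz\|_*\le|\mathcal Lz|_{\Phi^N}+Ch^\sigma\|z\|_{t+\sigma}.
$$
Apply (3.2) with small $\delta$, and note that $h^{q-t}+\beta\le\Lambda\varepsilon$. ∎

**Lemma 3.3 (Smooth Lifting).** *Assume (P1), (D2) and (R1). There is a linear map $T:\Psi^N\to\mathcal H_K$ such that $T\psi=0$ on $\partial\Omega$ and*
$$
\|\mathcal LT\psi-\psi\|_*\le\tfrac14\|\psi\|_*,\qquad \|T\psi\|_t+h^{q-t}\|T\psi\|_K\le C_T\|\psi\|_*,
$$
*where $C_T$ is independent of $N$.*

*Proof.* By (R1) and (3.1), $\|\mathcal L^{-1}\psi\|_{t+\sigma}\le Ch^{-\sigma}\|\psi\|_*$. Put $T=S_{ah}\mathcal L^{-1}$, where $0<a\le1$. Lemma 2.1, with $\tau=t+\sigma$, gives
$$
\|T\psi-\mathcal L^{-1}\psi\|_t+(ah)^{q-t}\|T\psi\|_K\le Ca^\sigma\|\psi\|_* .
$$
Fix $a$ so that $Ca^\sigma\|\mathcal L\|\le1/4$. ∎

### 3.2. The Least-squares Problem and the Gauss–Newton Iteration

The next proposition will be applied both to $\mathcal P$ and to its linearizations.

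**Proposition 3.4.** *Assume (P1), D and (R1). There are $\kappa>0$ and $C_0\ge1$ with the following property. Let $\mathcal Q:H^t\to V^{-s}$ be continuous, with $\mathcal Q-\mathcal L$ $\kappa$-Lipschitz on the closed ball $B\subset H^t$ of radius $\varrho\in(0,\infty]$ about $u^*$. Let $v$ be feasible, and suppose that*
$$
F:=\|v-u^*\|_t+\varepsilon\|v\|_K+\|\mathcal Q(u^*)-\xi\|_*\le\varrho/C_0 .
$$
*Then, with $C$ independent of $\mathcal Q$, $v$ and $\varrho$:*

*(a) There is $\hat v\in\mathcal H_K$, equal to $v$ on $\partial\Omega$, with $|\mathcal Q(\hat v)-\xi|_{\Phi^N}=0$ and $h^{q-t}\|\hat v\|_K\le CF$.*

*(b) Problem (1.4) for $\mathcal Q$ has minimizers. Each satisfies $|\mathcal Q(u)-\xi|_{\Phi^N}+\varepsilon\|u\|_K\le CF$.*

*(c) Every feasible $u\in B$ satisfies*
$$
\|u-u^*\|_t\le C\Lambda\big(|\mathcal Q(u)-\xi|_{\Phi^N}+\varepsilon\|u\|_K+F\big).
$$

*Proof.* Take $\kappa\le\min\{1,1/(4C_T)\}$. Since $v\in B$, we have $\|\mathcal Q(v)-\xi\|_*\le C_1F$, where $C_1=\|\mathcal L\|+1$. Set $C_0=1+2C_TC_1$.

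*Step 1: An exact discrete solution.* For $\psi\in\Psi^N$ with $\|\psi\|_*\le2C_1F$, we have $v+T\psi\in B$. On this ball define
$$
G(\psi)=\psi-\Pi\big(\mathcal Q(v+T\psi)-\xi\big).
$$
Up to an additive constant, $G(\psi)$ equals $\Pi(\psi-\mathcal LT\psi)-\Pi(\mathcal Q-\mathcal L)(v+T\psi)$. Its Lipschitz constant is therefore at most $1/4+\kappa C_T\le1/2$. Also $\|G(0)\|_*\le C_1F$. So $G$ maps the ball into itself and has a fixed point $\psi$. The function $\hat v=v+T\psi$ proves (a), because $h^{q-t}\le\varepsilon$.

*Step 2: Comparison.* The embeddings of $\mathcal H_K$ into $H^t$ and $C(\overline\Omega)$ are compact, so minimizers exist by the direct method. For $\gamma=0$, the constraint set is nonempty by (a).

If $\varepsilon=\sqrt\gamma$, comparison with $v$ proves (b). Otherwise $\varepsilon=h^{q-t}>\sqrt\gamma$, and comparison with $\hat v$ gives
$$
\|u\|_K\le\|\hat v\|_K,\qquad|\mathcal Q(u)-\xi|_{\Phi^N}\le\sqrt\gamma\,\|\hat v\|_K. \tag{3.3}
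$$
This also holds for $\gamma=0$, and (b) follows from (a).

*Step 3: Stability.* The difference $z=u-v$ vanishes at the $x_j$, and
$$
|\mathcal Lz|_{\Phi^N}\le|\mathcal Q(u)-\xi|_{\Phi^N}+C_1F+\kappa\|z\|_t .
$$
Insert this in Lemma 3.2. For small $\kappa$ the last term is absorbed, which gives (c). ∎

The Gauss–Newton iterate $u_{n+1}$ of [1] solves (1.4) with $\mathcal P$ replaced by $\mathcal Q_n=\mathcal P(u_n)+\mathcal P'(u_n)(\,\cdot-u_n)$.

**Theorem 3.5 (Gauss–Newton).** *Assume (P1), D and (R1), and fix $\Lambda_0\ge1$. There are $\varrho,c,C>0$ such that, if $\Lambda\le\Lambda_0$, $E_M(\varepsilon)\le c$ and $\|u_0-u^*\|_t\le\varrho$, then the iterates exist and*
$$
\|u_n-u^*\|_t\le C\big(E_M(\varepsilon)+2^{-n}\big).
$$
*If $\mathcal P'$ is Lipschitz near $u^*$, then $2^{-n}$ may be replaced by $2^{-2^n}$.*

*Proof.* Put $\delta_n=\|u_n-u^*\|_t$. If $\delta_n\le\varrho$ and $\varrho$ is small, then $\mathcal Q_n-\mathcal L$ is $\kappa$-Lipschitz on all of $H^t$. Proposition 3.4(b, c), with infinite radius and $v$ attaining $E_M(\varepsilon)$, gives
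$$
\delta_{n+1}\le C\Lambda_0\big(E_M(\varepsilon)+\|\mathcal Q_n(u^*)-\xi\|_*\big).
$$
The last norm is $o(\delta_n)$, since $\mathcal P$ is $C^1$. For small $\varrho$ we obtain $\delta_{n+1}\le CE_M(\varepsilon)+\delta_n/2$, which is at most $\varrho$ for small $c$. Induction proves the first claim.

If $\mathcal P'$ is Lipschitz, then $\delta_{n+1}\le CE_M(\varepsilon)+C'\delta_n^2$. Thus $y_n=2C'\delta_n$ satisfies $y_{n+1}\le\max\{a,y_n^2\}$, with $a=4CC'E_M(\varepsilon)$. Decrease $c$ and $\varrho$ so that $a\le1$ and $y_0\le1/2$. Then $y_n\le\max\{a,2^{-2^n}\}$. ∎

### 3.3. Convergence of the Numerical Method

Problem (1.4) is not convex, and the bound on $\|u\|_K$ in Proposition 3.4 generally diverges under refinement. We must therefore exclude minimizers far from $u^*$.

**Lemma 3.6 (Localization).** *Assume (P2), (D1) and (R2). For every $\varrho>0$ there is $\eta\in(0,1]$ such that, for $u\in\mathcal H_K$,*
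$$
\operatorname{dist}(u)+|\mathcal P(u)-\xi|_{\Phi^N}+h^{q-t}(1+\|u\|_K)\le\eta\quad\Longrightarrow\quad\|u-u^*\|_t\le\varrho .
$$

*Proof.* By (3.1) and (R2), $\|(I-\Pi)\mathcal P(u)\|_*\le C\eta^\theta(1+\|\mathcal P(u)\|_*)$. Hence
$$
\|\mathcal P(u)-\xi\|_*\le\eta+\|(I-\Pi)\xi\|_*+C\eta^\theta\big(1+\|\xi\|_*+\|\mathcal P(u)-\xi\|_*\big).
$$
For small $\eta$, the residual on the right is absorbed. Since $h^\sigma\le\eta^\theta$,
$$
\|(I-\Pi)\xi\|_*\le\inf_{\zeta\in V^{\sigma-s}}\big(\|\xi-\zeta\|_*+C\eta^\theta\|\zeta\|_{V^{\sigma-s}}\big),
$$
which tends to zero with $\eta$ by density. Thus $\|\mathcal P(u)-\xi\|_*+\operatorname{dist}(u)\to0$ uniformly as $\eta\to0$, and (P2) applies. ∎

We can now prove the main result.

**Theorem 3.7 (Best Approximation).** *Let Assumptions P, H, D and R hold. There are $c,C>0$ with the following property. If $\gamma\ge0$ and $\varepsilon+\Lambda E_M(\varepsilon)\le c$, then (1.4) has a minimizer, and every minimizer satisfies*
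$$
\|u^{\gamma,N,M}-u^*\|_t\le C\Lambda E_M(\varepsilon),\qquad \varepsilon\|u^{\gamma,N,M}\|_K\le CE_M(\varepsilon). \tag{3.4}
$$

*Proof.* By (P1), $\mathcal P-\mathcal L$ is $\kappa$-Lipschitz on a ball $B$ of some radius $\varrho>0$ about $u^*$. Apply Proposition 3.4 with $\mathcal Q=\mathcal P$ and with $v$ attaining $E_M(\varepsilon)$. Then $F=E_M(\varepsilon)\le\varrho/C_0$ for small $c$.

By part (b), minimizers exist, and each minimizer $u$ satisfies
$$
|\mathcal P(u)-\xi|_{\Phi^N}+\varepsilon\|u\|_K\le CF.
$$
Since $u-v$ vanishes at the $x_j$,
$$
\operatorname{dist}(u)\le\|v-u^*\|_t+\beta\|u-v\|_K\le C\Lambda F .
$$
The sum in the hypothesis of Lemma 3.6 is therefore at most $C(\varepsilon+\Lambda F)$. For small $c$, that lemma gives $u\in B$. Part (c) completes the proof. ∎

**Corollary 3.8 (Joint Convergence and Sharp Rates).** *Under the same assumptions, let $\gamma\to0$ and $N\to\infty$ in any manner, allowing $\gamma=0$, with $\beta=O(\varepsilon)$. On the smooth domains and polytopes of Lemma 3.1, it suffices that $b=O(\rho)$. Then $u^{\gamma,N,M}\to u^*$ in $H^t$.*

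*If $1/2<t<r<q$, $r$ is admissible and $u^*\in B^r_{2,\infty}$, then*
$$
\|u^{\gamma,N,M}-u^*\|_t=O\Big(h^{r-t}+\gamma^{\frac{r-t}{2(q-t)}}\Big). \tag{3.5}
$$
*Conversely, let $\Omega$ be smooth. If (3.5) holds along such a sequence of parameters with $\inf_k\rho_{k+1}/\rho_k>0$, then $u^*\in B^r_{2,\infty}$.*

*Proof.* Here $\Lambda$ is bounded and $E_M(\varepsilon)\le E(\varepsilon)\to0$. Combine (3.4) with Lemma 2.2. ∎

Since $\beta\to0$ as $b\to0$, this contains (1.2) under our assumptions. It also shows that the limits in $\gamma$ and $N$ may be taken in either order.

### 3.4. Monotone Operators

For monotone operators, neither differentiability nor elliptic regularity is needed. The next theorem covers $-\nabla\cdot a(x,\nabla u)$ with $a$ only measurable in $x$, provided $a(\cdot,0)\in L^2$ and $a$ is uniformly Lipschitz and strongly monotone in its second argument.

**Theorem 3.9 (Monotone Operators).** *Let $t=s=1$, and assume H and D. Let $\mathcal P:H^1\to V^{-1}$ be $L$-Lipschitz, and suppose that for some $\mu>0$*
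$$
[\mathcal P(u)-\mathcal P(v),u-v]\ge\mu\|u-v\|_1^2\quad\text{whenever }u-v\in H^1_0 .
$$
*Then minimizers exist and (3.4) holds for all $\xi\in V^{-1}$, $\gamma\ge0$, $N$ and $M$, with $C$ independent of $\xi$. The conclusions of Corollary 3.8 follow.*

*Proof.* Let $v$ attain $F=E_M(\varepsilon)$, and fix a small $\delta>0$. By (D2) and Lemma 2.1, for a small fixed $a>0$ the map $S=S_{ah}$ satisfies
$$
\|S\varphi-\varphi\|_1\le\delta\|\varphi\|_1,\qquad h^{q-1}\|S\varphi\|_K\le C\|\varphi\|_1\qquad(\varphi\in\Phi^N).
$$
Consequently, for $\varphi,\varphi'\in\Phi^N$,
$$
[\mathcal P(v+S\varphi)-\mathcal P(v+S\varphi'),\varphi-\varphi']\ge\big(\mu(1-\delta)^2-L\delta(1+\delta)\big)\|\varphi-\varphi'\|_1^2\ge\tfrac\mu2\|\varphi-\varphi'\|_1^2 .
$$
The continuous, strongly monotone map $\varphi\mapsto(\mathcal P(v+S\varphi)-\xi)|_{\Phi^N}$ thus has a zero, with $\|\varphi\|_1\le2LF/\mu$. This gives Proposition 3.4(a) with $\hat v=v+S\varphi$. Part (b) follows as before.

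Now let $u$ be a minimizer and $z=u-v$. Since $\mathcal D$ vanishes on $H^1_0$, we have $\|\mathcal Dz\|_1\le C\beta\|z\|_K$. Applying (D1) to $z-\mathcal Dz$ gives $\varphi\in\Phi^N$ with
$$
\|z-\varphi\|_1\le C\beta\|z\|_K+Ch^\sigma\|z\|_{1+\sigma}.
$$
Monotonicity for the pair $v+\varphi$, $v$ yields
$$
\mu\|\varphi\|_1\le|\mathcal P(u)-\mathcal P(v)|_{\Phi^N}+L\|z-\varphi\|_1\le CF+L\|z-\varphi\|_1 .
$$
By (3.2), $\|z\|_1\le CF+C\Lambda\varepsilon\|z\|_K\le C\Lambda F$. ∎

## 4. Rough Spatial PDEs

### 4.1. Semilinear Elliptic Equations

Let $g=0$, $\nu>0$, $s=2-t$ and $t+\sigma<3/2$. For $t>1/2$ we have
$$
\mathcal P(u)=-\nu\Delta u+f(u)=\nu A(u-\mathcal Du)+f(u). \tag{4.1}
$$
For $t=0$ we define $\mathcal P$ by the last expression with $\mathcal D=0$. This is the very weak form of the Dirichlet problem. We consider two cases.

- **(i)** $f\in C^1(\mathbb R)$ has bounded derivative, and $\liminf_{|y|\to\infty}f(y)/y>-\nu\lambda_1$.
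- **(ii)** $f$ is a cubic polynomial with positive leading coefficient, $t=1$, $d\le3$ and $q\ge3$.

Case (i) contains both spatial operators tested in [1], and case (ii) contains the stationary Allen–Cahn equation. Call $u^*$ *nondegenerate* if $\nu A+f'(u^*)$ is injective on $H_0^t$.

**Proposition 4.1.** *In either case, if $u^*$ is the unique solution in $H^t_0$ and is nondegenerate, then Assumptions P and R hold.*

Uniqueness and nondegeneracy both follow from the local stability assumed in [1].

*Proof. Step 1: Local properties.* In case (i), $u\mapsto f(u)$ is $C^1$ from $L^2$ to $L^p$ for $1\le p<2$, and $L^p\subset V^{-s}$ for $p$ near $2$. In case (ii), it is smooth from $H^1\subset L^6$ to $L^2$.

In both cases, multiplication by $f'(u^*)$ is bounded from $H^t$ to $L^2$. Hence $\mathcal L|_{H_0^t}$ is an injective compact perturbation of $\nu A$, which proves (P1). Property (R1) follows from $L^2\subset V^{\sigma-s}$, from (4.1), and from the identity $\nu Az=\mathcal Lz-f'(u^*)z$ on $H_0^t$.

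For the next two steps, let $\operatorname{dist}(u)\le1$, so that $\|\mathcal Du\|_t\le C$. Put $R=1+\|\mathcal P(u)\|_*$.

*Step 2: Growth in case (i).* Set $y=\mathcal Du+(\nu A)^{-1}\mathcal P(u)$ and $z=u-y$. Then $\|y\|_t\le CR$ and $\nu Az=-f(y+z)\in L^2$. Testing with $z$ gives
$$
\nu\lambda_1\|z\|_0^2\le-\int f(y+z)z\le(\nu\lambda_1-c)\|z\|_0^2+C+C\|y\|_0\|z\|_0 .
$$
Thus $\|z\|_0\le CR$. The equation then gives $\|z\|_{V^2}\le CR$, and so $\|u\|_t\le CR$. For $u\in\mathcal H_K$, interpolation yields (R2):
$$
\|\mathcal P(u)\|_{V^{\sigma-s}}\le C(1+\|u\|_{t+\sigma})\le CR(1+\|u\|_K)^\theta .
$$

*Step 3: Growth in case (ii).* Test (4.1) with $u-\mathcal Du$, and use $f(u)(u-\mathcal Du)\ge cu^4-C(1+|\mathcal Du|^4)$. This gives $\|u\|_1+\|u\|_{L^4}^2\le CR$.

For $u\in\mathcal H_K$, put $a=1+\|u\|_{L^4}$ and $U=1+\|u\|_q$, so that $a\le CU$. The Gagliardo–Nirenberg exponent for $L^\infty$ between $L^4$ and $H^q$ is $d/(4q-d)\le1/q$. Hence
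$$
1+\|u\|_{L^\infty}\le Ca^{1-1/q}U^{1/q},\qquad 1+\|u\|_{q-2}\le Ca^{2/q}U^{1-2/q}.
$$
The Sobolev product estimate gives
$$
\|f(u)\|_{q-2}\le C(1+\|u\|_{L^\infty})^2(1+\|u\|_{q-2})\le Ca^2U\le CRU .
$$
So $\|\mathcal P(u)\|_{q-2}\le CRU$. Interpolating with $\|\mathcal P(u)\|_{-1}\le CR$ proves (R2).

*Step 4: Global stability.* A sequence $u_n$ as in (P2) is bounded in $H^t$ by Steps 2 and 3, so $f(u_n)$ is bounded in $L^2$. Therefore
$$
u_n=\mathcal Du_n+(\nu A)^{-1}\big(\mathcal P(u_n)-f(u_n)\big)
$$
is precompact in $H^t$. Every limit point solves (1.1), and hence equals $u^*$. ∎

### 4.2. White Noise and Misspecified Norms

Problem (1.4) only involves finitely many measurements of $\xi$. It therefore makes sense even when $\xi\notin V^{-s}$, or when $u^*$ is too rough for the trace theorem.

In this subsection $\Omega$ is smooth or a box, $q\ge2$, $f$ satisfies (i), and $\Phi^N=\operatorname{span}\{e_1,\dots,e_N\}$. Let $P_N$ be the $L^2$ projection onto $\Phi^N$. We apply (1.4) to the differential operator $-\nu\Delta u+f(u)$, with *any* loss index $s\in[0,2]$, and with
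$$
0\le\gamma\le h^{2q},\qquad b^{q-1/2}\le h^q,\qquad h=N^{-1/d}. \tag{4.2}
$$
Since $q>d/2$, this can be achieved with $M=o(N)$.

**Theorem 4.2 (Very Weak Solutions).** *Let $\xi\in V^{-2}$. Suppose that $\nu Au+f(u)=\xi$ has a unique solution $u^*\in L^2$, and that it is nondegenerate. Then, for large $N$, minimizers exist and all of them satisfy*
$$
\|u^{\gamma,N,M}-u^*\|_0\le CE(h^q),
$$
*where $E$ is taken with $t=0$. If $\|u^*-P_nu^*\|_0=O(n^{-r/d})$ with $0<r<q$, the error is $O(N^{-r/d})$.*

*Proof.* Write $\widetilde{\mathcal P}(u)=\nu Au+f(u)$ and $\mathcal P(u)=-\nu\Delta u+f(u)$. Let $|\cdot|_{(s)}$ be the seminorm in (1.4) with index $s$, so that $|\cdot|_{(2)}\le C|\cdot|_{(s)}$. For $u\in\mathcal H_K$ and $\varphi\in\Phi^N$, Green's formula gives
$$
[\mathcal P(u)-\widetilde{\mathcal P}(u),\varphi]=\nu\int_{\partial\Omega}u\,\partial_n\varphi .
$$
On these domains $\|\varphi\|_\alpha\le C_\alpha\|\varphi\|_{V^\alpha}$ for every $\alpha\ge0$. Hence
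$$
|\mathcal P(u)-\widetilde{\mathcal P}(u)|_{(2)}\le C\|u\|_{L^2(\partial\Omega)}. \tag{4.3}
$$

By Proposition 4.1, Section 3 applies to $\widetilde{\mathcal P}$ with $(t,s)=(0,2)$, $\varepsilon=h^q$ and $\Lambda=1$. Let $v$ attain $F=E(h^q)$. For large $N$, Proposition 3.4(a) gives $\hat v$ vanishing on $\partial\Omega$, with $h^q\|\hat v\|_K\le CF$. By (4.3), $\hat v$ has zero discrete residual for both operators.

The measurements $[\mathcal P(u),e_j]$ are weakly sequentially continuous on $\mathcal H_K$, so minimizers $u$ exist. Comparison with $\hat v$, as in (3.3), gives
$$
|\mathcal P(u)-\xi|_{(s)}+h^q\|u\|_K\le CF.
$$
By Lemma 3.1, (4.2) and (4.3), also $|\widetilde{\mathcal P}(u)-\xi|_{(2)}\le CF$. Lemma 3.6 and Proposition 3.4(c) now give $\|u-u^*\|_0\le CF$.

For the last claim, summation over dyadic blocks gives $\|P_Nu^*\|_{V^q}=O(N^{(q-r)/d})$. Use $P_Nu^*$ in the definition of $E$. ∎

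**Corollary 4.3 (Optimal Rate for White Noise).** *Let $d\le3$ and $\inf f'>-\nu\lambda_1$. Let $\xi=\sum_j\xi_je_j$, with independent standard Gaussian $\xi_j$. Under (4.2), almost surely,*
$$
\|u^{\gamma,N,M}-u^*\|_0=O(N^{1/2-2/d}).
$$
*Conversely, for each $N$ let $\hat u_N$ be any measurable function of the pairings of $\xi$ with $N$ deterministic elements of $L^2$. Then, almost surely,*
$$
\liminf_{N\to\infty}N^{2/d-1/2}\|\hat u_N-u^*\|_0>0 .
$$

The same exponent is known for the root mean square error of finite elements [16]. The lower bound uses a standard argument of average-case complexity [17].

*Proof.* By the strong law of large numbers, $\sum_{j\le n}\xi_j^2=O(n)$ almost surely. Summing over dyadic blocks gives $\sum_{j>n}\lambda_j^{-2}\xi_j^2=O(n^{1-4/d})$. In particular $y=(\nu A)^{-1}\xi\in L^2$.

The equation $\nu Az+f(y+z)=0$ is strongly monotone on $H^1_0$. So $u^*=y+z$ exists, and is unique and nondegenerate. Since $z\in V^2$, Theorem 4.2 applies with $r=2-d/2$.

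For the lower bound, choose an $N$-dimensional subspace $W\subset\Phi^{2N}$ orthogonal to the $N$ measurement functions. Let $P_W$ be the projection onto $W$. The vector $P_W\xi$ is standard Gaussian and independent of $\hat u_N$. The probability that it lies in a given ball of radius $\sqrt N/4$ is at most $(2\pi)^{-N/2}$ times the volume of that ball, hence at most $(e/16)^{N/2}\le2^{-N}$. By the Borel–Cantelli lemma, almost surely for all large $N$,
$$
\tfrac14\sqrt N\le\|P_W(\widetilde{\mathcal P}(\hat u_N)-\xi)\|_0\le\lambda_{2N}\|\widetilde{\mathcal P}(\hat u_N)-\xi\|_{V^{-2}}\le CN^{2/d}\|\hat u_N-u^*\|_0 .
$$
The last step uses that $\widetilde{\mathcal P}:L^2\to V^{-2}$ is Lipschitz. ∎

## 5. Limits of Joint Convergence

Throughout this section, $t=s=1$ and $g=0$.

### 5.1. The Boundary Resolution

Let $\Omega$ be the unit disc, $\mathcal P=-\Delta$ and $\Phi^N=\operatorname{span}\{e_1,\dots,e_N\}$. Let the $x_j$ be the $M$th roots of unity. Take the Matérn kernel with norm
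$$
\|v\|_K=\min\{\|(1-\Delta)\tilde v\|_{L^2(\mathbb R^2)}:\tilde v\in H^2(\mathbb R^2),\ \tilde v|_\Omega=v\}.
$$
Thus $q=2$, $\rho=\varepsilon=\max\{\sqrt\gamma,h\}$ and $b\asymp1/M$.

**Theorem 5.1.** *Consider any sequence of parameters with $\rho\to0$ and $M\to\infty$. The method converges in $H^1$ for every $\xi\in V^{-1}$ if and only if $b=O(\rho)$.*

*Proof.* Sufficiency follows from Theorem 3.9 and Lemma 3.1. For necessity, note that $u^*\mapsto u:=u^{\gamma,N,M}$ is a bounded linear map from $H_0^1$ to $H^1$. We show that its norm is at least $c(M\rho)^{-1/2}$ when $M$ is large and $M\rho$ is small. The uniform boundedness principle then finishes the proof.

*Step 1: An orthogonality relation.* In polar coordinates $(r,\omega)$, let $w=r^M\sin M\omega$. This function is harmonic and vanishes at the $x_j$, so minimality gives $\langle u,w\rangle_K=0$.

Let $\tilde w$ be the minimal extension of $w$, and put $m=(1-\Delta)\tilde w$. Then $\langle v,w\rangle_K=\int_{\mathbb R^2} m(1-\Delta)\tilde v$ for every extension $\tilde v$ of $v$. We have $m=w$ in $\Omega$, and $(1-\Delta)m=0$ outside $\overline\Omega$. By symmetry and square integrability,
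$$
m=a\,k(r)\sin M\omega\quad(r>1),\qquad k(r)=\mathrm K_M(r)/\mathrm K_M(1),
$$
where $a\in\mathbb R$ and $\mathrm K_M$ is the modified Bessel function.

The relations $(r^M\mathrm K_M)'=-r^M\mathrm K_{M-1}$ and $0<\mathrm K_{M-1}\le \mathrm K_M$ give $0<k(r)\le r^{-M}$ and $|k'(1)|\le M+1$. Therefore
$$
cM^3\le\|w\|_K^2=\|m\|_{L^2(\mathbb R^2)}^2\le\pi+\frac{\pi a^2}{2M-2},
$$
so $|a|\ge2$ for large $M$. Green's formula on both sides of the circle gives
$$
0=\langle u,w\rangle_K=\int_\Omega uw+(a-1)\int_\Omega w\Delta u+a\big(M-k'(1)\big)\int_{\partial\Omega}uw .
$$
Since $M\int_{\partial\Omega}uw=\int_\Omega\nabla u\cdot\nabla w$ and $\|\nabla w\|_0^2=\pi M$, we conclude that
$$
\Big|\int_\Omega w\Delta u\Big|\le CM^{1/2}\|u\|_1. \tag{5.1}
$$

*Step 2: A boundary layer.* Fix a smooth function $p$ on $[0,\infty)$, vanishing beyond $1/2$, with $p(0)=0$ and $p'(0)=1$. Let $\ell=L\rho$, where $L\ge1$ will be fixed below, and suppose that $M\ell\le1$. Take
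$$
u^*=\ell^{1/2}p\big((1-r)/\ell\big)\sin M\omega .
$$
Then $\|u^*\|_1\le C$, $\|u^*\|_K\le C/\ell$ and $\int_\Omega w\Delta u^*=-\pi\ell^{-1/2}$.

This $u^*$ is feasible and has zero residual. By (3.3) with $\hat v=u^*$, the function $\zeta=\Delta(u-u^*)$ satisfies $\|\zeta\|_0\le C/\ell$ and
$$
\|\zeta\|_*\le|\zeta|_{\Phi^N}+Ch\|\zeta\|_0\le C\rho/\ell .
$$
For $\chi=\min\{1,(1-r)/\rho\}$, we have $\|(1-\chi)w\|_0\le C\rho^{1/2}$ and $\|\chi w\|_{V^1}\le C\rho^{-1/2}$. Hence
$$
\Big|\int_\Omega w\zeta\Big|\le C\rho^{1/2}/\ell=CL^{-1/2}\ell^{-1/2}.
$$
For a large fixed $L$, this gives $|\int_\Omega w\Delta u|\ge\ell^{-1/2}$. By (5.1), $\|u\|_1\ge c(M\rho)^{-1/2}$. ∎

### 5.2. The Test Space and the Growth Condition

Let $\Omega=(0,1)$, with both endpoints as collocation points, and put $\mathcal H_0=\mathcal H_K\cap H^1_0$.

**Proposition 5.2.** *Neither (D2) nor (R2) can be omitted from Corollary 3.8.*

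*(a) Let $\mathcal P(u)=-u''$ and $\gamma=0$. There are test spaces satisfying (D1), and a forcing $\xi\in V^{-1}$, for which the minimizers are unbounded in $H^1$.*

*(b) Let $\Phi^N=\operatorname{span}\{e_1,\dots,e_N\}$, and prescribe any sequences $\gamma_k\to0$ and $N_k\to\infty$. There are a forcing $\xi$ and a smooth nonlocal operator satisfying P and (R1) for which the minimizers do not converge to $u^*$.*

*Proof of (a).* Put $l_\varphi(v)=\int v'\varphi'$. For $u^*\in\mathcal H_0$, the minimizer is the orthogonal projection of $u^*$ in $\mathcal H_0$ onto the span of the representers of $l_\varphi$, $\varphi\in\Phi^N$.

The functionals $l_\varphi$, $\varphi\in H^1_0$, separate points, so they are dense in $\mathcal H_0^*$. Since $q>1$, some $l\in\mathcal H_0^*$ is unbounded in the $H^1$ norm. In particular, $l$ is independent of $l_{e_1},\dots,l_{e_{N-1}}$. The projection $S$ associated with these $N$ functionals has finite rank and satisfies $l=l\circ S$. It is therefore unbounded in the $H^1$ norm.

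As $l_\varphi\to l$, the projections associated with $\operatorname{span}\{e_1,\dots,e_{N-1},\varphi\}$ converge pointwise to $S$. Their $H^1$ operator norms thus tend to infinity. Choose $\varphi$ so that this norm exceeds $N$, and apply the uniform boundedness principle.

*Proof of (b).* Take $u^*\in H_0^1\setminus\mathcal H_K$ and $\xi=Au^*$. Let $B_n$ be the unit ball of $H^1$ about $w_n=nLe_1$. For large $L$, these balls are at distance at least $1$ from each other and from $u^*$, and $[-u''-\xi,e_1]\ge1$ on them.

For each $n$ there is $k=k_n\ge n$ such that no $u\in\mathcal H_0$ satisfies
$$
\|u\|_K\le\|w_n\|_K,\qquad|{-u''}-\xi|_{\Phi^{N_k}}\le\sqrt{\gamma_k}\,\|w_n\|_K. \tag{5.2}
$$
Otherwise a weak limit as $k\to\infty$ would show that $u^*\in\mathcal H_K$.

Choose smooth functions $\chi_n,\tilde\chi_n:H^1\to[0,1]$, supported in $B_n$, with $\chi_n(w_n)=1$ and $\tilde\chi_n=1$ on the support of $\chi_n$. Define
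$$
\mathcal P(u)=-u''+\sum_n\Big(\chi_n(u)(\xi+w_n'')+a_n\tilde\chi_n(u)\,e_{N_{k_n}+1}\Big).
$$
For sufficiently large $a_n$, the norm $\|\mathcal P(u)-\xi\|_*$ is bounded away from zero on $\bigcup_nB_n$. Where $\chi_n\ne0$, this follows from the term containing $a_n$. Elsewhere in $B_n$, it follows by testing with $e_1$. Hence P and (R1) hold.

At step $k_n$, the function $w_n$ has zero discrete residual. By (3.3), a minimizer outside $\bigcup_mB_m$ would satisfy (5.2), which is impossible. So every minimizer at that step is at distance at least $1$ from $u^*$. ∎

## 6. Conclusion

For Sobolev kernels and quasi-uniform test spaces, the method of [1] attains the best balance between error and RKHS norm, up to a constant. Oversmoothing costs nothing in the rate, and $\gamma$ may be arbitrarily small. The boundary points, however, must keep pace with the interior resolution.

The analysis does not cover infinitely smooth kernels, or singular equations that require renormalization. The result for the Gauss–Newton iteration is local.

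## Appendix A. Auxiliary Proofs

### A.1. Approximation from the RKHS

*Proof of Lemma 2.1.* Suppose first that $\tau<3/2$. Then $\tau-t<1$, and the zero extension $\bar z$ lies in $H^\tau(\mathbb R^d)$. Since $\Omega$ is Lipschitz, there are a finite smooth partition of unity $\chi_i$ on $\overline\Omega$ and functions $\eta_i\in C_c^\infty$ of integral one, supported in inward cones, such that
$$
(\operatorname{supp}\chi_i\cap\overline\Omega)+\ell\operatorname{supp}\eta_i\subset\Omega\qquad(0<\ell\le1).
$$
Put $S_\ell z=\sum_i\ell^{-d}\eta_i(\cdot/\ell)*(\chi_i\bar z)\in C_c^\infty(\Omega)$. The estimate follows from Plancherel's theorem, because $|1-\hat\eta_i(y)|\le C|y|^{\tau-t}$ and $\hat\eta_i$ decays rapidly.

If $\tau\ge3/2$, then $\Omega$ is smooth and $t>1/2$. Extend $z$ to $H^\tau(\mathbb R^d)$ and remove the frequencies above $1/\ell$. The resulting function $z_\ell$ satisfies the stated estimate. So does $S_\ell z=(I-\mathcal D)z_\ell$, since $\mathcal Dz=0$ and $\mathcal D$ is bounded on $H^t$ and on $H^q$. ∎

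*Proof of Lemma 2.2.* (a) Choose an admissible $\tau>r$. Put $z=u^*-u_g$ and $\varepsilon=\ell^{q-t}$. By the definition of $B^r_{2,\infty}$, there is $z_1\in H^\tau$ with
$$
\|z-z_1\|_t+\ell^{\tau-t}\|z_1\|_\tau\le C\ell^{r-t}.
$$
Since $\mathcal Dz=0$, the same bound holds for $(I-\mathcal D)z_1$. Use $v=u_g+S_\ell(I-\mathcal D)z_1$ in the definition of $E$.

(b) Let $\widetilde E$ be defined as $E$, but without boundary constraints. Replacing $v$ by $v-\mathcal D(v-u_g)$ shows that $E(\varepsilon)\le C(\widetilde E(\varepsilon)+\varepsilon)$. For each small $\varepsilon$, there is $k$ with $c\varepsilon\le\varepsilon_k\le\varepsilon$. For $0<a<1$ we then have
$$
\widetilde E(a\varepsilon)\le\|u_k-u^*\|_t+a\varepsilon\|u_k\|_K\le C\varepsilon^\vartheta+Ca\widetilde E(\varepsilon).
$$
Fix $a$ so that $Ca^{1-\vartheta}\le1/2$. The function $G(\varepsilon)=\varepsilon^{-\vartheta}\widetilde E(\varepsilon)$ satisfies $G(a\varepsilon)\le C'+G(\varepsilon)/2$, so it is bounded near zero. This means that $u^*\in(H^t,H^q)_{\vartheta,\infty}=B^r_{2,\infty}$. ∎

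### A.2. Boundary Points

*Proof of Lemma 3.1.* Let $\|z_n\|_K\le1$, with $z_n$ vanishing on boundary sets whose fill distances tend to zero. Every subsequence has a further subsequence converging in $C(\overline\Omega)$ and in $H^t$, and its limit vanishes on $\partial\Omega$. This proves that $\beta\to0$.

For the quantitative bounds we may assume that $b$ is small, since otherwise the trace theorem suffices. The case $d=1$ is then trivial. We use the following sampling inequality [18]. If $\Gamma\subset\mathbb R^n$ is a bounded Lipschitz domain, $k>n/2$, and $z\in H^k(\Gamma)$ vanishes on a set of sufficiently small fill distance $b$, then $\|z\|_{L^2(\Gamma)}\le Cb^k\|z\|_{H^k(\Gamma)}$. By interpolation, $\|z\|_{H^\alpha(\Gamma)}\le Cb^{k-\alpha}\|z\|_{H^k(\Gamma)}$ for $0\le\alpha\le k$.

For smooth $\Omega$, apply this in boundary charts, with $k=q-1/2$. It gives
$$
\|z\|_{H^\alpha(\partial\Omega)}\le Cb^{q-1/2-\alpha}\|z\|_K,\qquad 0\le\alpha\le q-\tfrac12. \tag{A.1}
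$$

For a convex polytope, every point of a facet is within $Cb$ of a point of that facet whose distance from all other facets exceeds $b$. So the points $x_j$ lying in the facet have fill distance at most $Cb$ there. Apply the inequality on each facet. Since $z$ is continuous across facets, (A.1) follows for $\alpha=0$ and $\alpha=1$, and hence for $0\le\alpha\le1$.

Taking $\alpha=0$ gives the $L^2(\partial\Omega)$ bound. For $t>1/2$, taking $\alpha=t-1/2$ gives $\|\mathcal Dz\|_t\le Cb^{q-t}\|z\|_K$, and therefore $\beta\le Cb^{q-t}$. For $t=0$ we have $\beta=0$. ∎
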